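\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{hyperref}

\bibpunct[, ]{(}{)}{,}{a}{}{,}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Sto}{\mathrm{Sto}}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\Set}{\mathrm{Set}}

\title{A Short Stability Proof for Regret-Based Max-Pressure\\ Traffic Signal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret-based max-pressure (MP) control chooses signal phases by minimizing the expected or worst-case pressure loss over a finite set of scenarios. Tan, Hu, and Wang proved that three such controllers are strongly stable when the conditional net-service reserve exceeds an explicit loss coefficient. Their theorem assumes bounded service and arrival second moments, bounded scenario-approximation error, and a pressure sensitivity that grows at most affinely with the queues. This paper gives a shorter, self-contained proof that never estimates a regret. The selected phase is compared with a rival phase under the distribution that is least favorable to the rival. The regret benchmark cancels, and one inequality covers all three controllers. Under the same assumptions, the proof recovers the full theorem with constants that are never larger, halves the required reserve for the stochastic controller, and also applies to controllers that robustify absolute pressure. An example with time-varying routing shows that the new threshold cannot be lowered by a constant factor under these assumptions.
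\end{abstract}

\section{Introduction}
\label{sec:introduction}

Max-pressure (MP) control gives green time to the phase whose served queues most exceed the queues they feed. The rule comes from the scheduling theory of \citet{tassiulas1992} and was brought to road networks by \citet{wongpiromsarn2012} and \citet{varaiya2013}; \citet{alasif2026} review its later variants. Its usual stability proof bounds the drift of a quadratic function of the queues and then compares the selected phase with a randomized policy that has spare capacity. When the traffic state is known, this comparison is immediate, because the selected phase maximizes pressure.

With estimated queues, turning proportions, and service rates, the selected phase need not maximize the true pressure. \citet{tan2026} address this by generating scenarios around the estimate and measuring the regret of each phase against the best phase in each scenario. Their Stochastic, Distributionally Robust (DR), and Set Regret controllers minimize, respectively, the mean regret, the largest mean regret over a Wasserstein ball, and the largest scenario regret. Their main result, Theorem~1 of that paper, gives strong stability and an explicit queue bound for all three.

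The work in such a proof lies in bounding the pressure that the controller gives up. Once that loss is affine in the queues, the remaining argument is standard for approximate max-weight scheduling \citep[Assumption~3 and Theorem~1]{neely2009}. The proof of \citet{tan2026}, the only earlier one of which we are aware, reaches the loss bound through regret. It relates conditional regret to conditional pressure (their Lemma~3), proves a two-sided regret approximation for each controller (Lemma~4), converts each into an optimality gap (Proposition~6), and then bounds the Lipschitz modulus of regret by that of pressure (Proposition~7). Decision theory suggests a more direct route. An action that is maximin over a set of distributions is also \emph{maximal}, meaning that no rival is strictly better under every distribution in the set \citep[see][]{troffaes2007}. \citet{nakharutai2024} study the corresponding property for regret-based rules. It is also well known that changing the distribution moves the mean of a Lipschitz function by at most its Lipschitz constant times the transport distance. This fact underlies Lipschitz regularization and excess-risk bounds in Wasserstein optimization \citep{kuhn2019,guo2026}, and \citet{tan2026} use it too.

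This paper applies maximality first and the transport estimate second. The regret benchmark then cancels before any error is estimated. The model, controllers, and assumptions are those of \citet{tan2026}, and the two tools and the drift calculation are classical. The paper makes three contributions.
\begin{itemize}
\item \textbf{One comparison for all three controllers.}
Lemma~\ref{lem:comparison} takes the place of the chain of regret estimates. Together with the usual drift calculation, it proves the stability theorem in full. The proof uses no conditional regret, no Lipschitz modulus of regret, and no result from another paper.

\item \textbf{A stronger conclusion under the same assumptions.}
The loss coefficients are never larger than the original ones, and they are halved for Stochastic Regret MP. The DR radius need not cover the true scenario probabilities, and the same bounds hold when absolute pressure is robustified instead of regret.

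\item \textbf{A matching example.}
Within the class of networks allowed by the assumptions, which includes time-varying routing, the reserve threshold cannot be multiplied by any fixed factor smaller than one.
\end{itemize}

Section~\ref{sec:model} sets out the network model, and Section~\ref{sec:control} writes the controllers in a common form. Section~\ref{sec:stability} states and explains the stability results, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:stability} contains the entire proof of the theorem, and Appendix~\ref{app:sharpness} contains the example.

\section{Max-Pressure Control with an Estimated State}
\label{sec:model}

This section recalls the setting of \citet{tan2026} and keeps their notation where possible. Vector inequalities are componentwise, and $\bm1$ is the vector of ones.

\subsection{Queue dynamics and pressure}

The network has a finite set $\mathcal N$ of intersections and a finite set $\mathcal M$ of movements, partitioned into the sets $\mathcal M_n$ controlled by each $n\in\mathcal N$. In interval $t$, intersection $n$ chooses a phase $\bm s_n(t)$ from a set $\mathcal S_n\subseteq\{0,1\}^{\mathcal M_n}$, and these choices form the network phase $\bm s(t)\in\mathcal S=\prod_n\mathcal S_n$. The latent traffic state consists of the queues $\bm Q(t)\succeq\bm0$, the routing matrix $\bm R(t)=[r_{ab}(t)]$, and the service matrix $\bm C(t)=\operatorname{diag}\{c_m(t)\}$. With exogenous arrivals $\bm A(t)\succeq\bm0$, the queues evolve as
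\begin{equation}
\bm Q(t+1)=\bm Q(t)+\bm A(t)-[\bm I-\bm R^\top(t)]\bm D(t),
\qquad
D_m(t)=\min\{Q_m(t),c_m(t)s_m(t)\}.
\label{eq:dynamics}
\end{equation}
A phase $\bm s$ has potential net service $\bm Z(\bm s,t)=[\bm I-\bm R^\top(t)]\bm C(t)\bm s$ and pressure
\[
H(\bm s,t)=\bm Q^\top(t)\bm Z(\bm s,t)=\sum_{n\in\mathcal N}H_n(\bm s_n,t),
\qquad
H_n(\bm s_n,t)=\sum_{a\in\mathcal M_n}c_a(t)s_a\Big[Q_a(t)-\sum_b r_{ab}(t)Q_b(t)\Big].
\]
The local pressure $H_n$ involves only the set $\mathcal L_n$ of movements controlled by $n$ or immediately downstream of them.

\subsection{Residuals and scenarios}

Let $\mathcal G_t$ be the information held when the phase is chosen. It includes an estimate of the traffic state, whose queue component is $\widehat{\bm Q}(t)$. The estimation error at intersection $n$ is a residual $\bm\xi_n(t)$ in a space $\Xi_n$ with metric $d_n$. Correcting the estimate by a hypothetical residual $\bm\xi\in\Xi_n$ gives a reconstructed state, and hence a $\mathcal G_t$-measurable pressure $H_n(\bm s_n,\bm\xi,t)$. The actual residual gives the actual pressure:
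\[
H_n(\bm s_n,t)=H_n(\bm s_n,\bm\xi_n(t),t).
\]
The particular reconstruction formula plays no role in the proof.

The controller stores scenarios $\bar{\bm\xi}_n^1,\ldots,\bar{\bm\xi}_n^{K_n}\in\Xi_n$ with calibrated probabilities $\widehat{\bm\pi}_n$ in the simplex $\Delta_{K_n}$. Put
\[
H_{n,k}(\bm s_n,t)=H_n(\bm s_n,\bar{\bm\xi}_n^k,t),
\qquad
d_{n,ij}=d_n(\bar{\bm\xi}_n^i,\bar{\bm\xi}_n^j),
\qquad
d_n^{\max}=\max_{i,j}d_{n,ij}.
\]
For $\bm p,\bm q\in\Delta_{K_n}$, the Wasserstein distance $W_n(\bm p,\bm q)$ is the minimum of $\sum_{i,j}\varphi_{ij}d_{n,ij}$ over couplings $\bm\varphi$, that is, nonnegative matrices with row sums $\bm p$ and column sums $\bm q$. Finally, $\iota_n(\bm\xi)$ is the index of a scenario nearest to $\bm\xi$, and $\bm\pi_n(t)$ is the conditional law of $\iota_n(\bm\xi_n(t))$ given $\mathcal G_t$.

\section{A Common Form for the Controllers}
\label{sec:control}

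The three controllers, indexed by $\psi\in\{\Sto,\DR,\Set\}$, correspond to the nonempty compact sets
\[
\mathcal P_n^{\Sto}=\{\widehat{\bm\pi}_n\},
\qquad
\mathcal P_n^{\DR}=\{\bm p\in\Delta_{K_n}:W_n(\bm p,\widehat{\bm\pi}_n)\leq\varepsilon_n\},
\qquad
\mathcal P_n^{\Set}=\Delta_{K_n},
\]
where $\varepsilon_n\geq0$ is the ambiguity radius. Each controller makes a $\mathcal G_t$-measurable choice
\begin{equation}
\bm s_n(t)\in\arg\min_{\bm s_n\in\mathcal S_n}G_n^\psi(\bm s_n,t),
\qquad
G_n^\psi(\bm s_n,t)=\max_{\bm p\in\mathcal P_n^\psi}\sum_{k=1}^{K_n}p_k\big[M_{n,k}(t)-H_{n,k}(\bm s_n,t)\big].
\label{eq:rule}
\end{equation}
Regret MP uses the benchmark $M_{n,k}(t)=\max_{\bm u\in\mathcal S_n}H_{n,k}(\bm u,t)$. The choice $M_{n,k}(t)=0$ gives the DR-Pressure and Set-Pressure controllers of \citet{tan2026}. In what follows, the benchmarks may be any $\mathcal G_t$-measurable real numbers that do not depend on the candidate phase.

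\section{Network Stability}
\label{sec:stability}

This section lists the hypotheses, compares the selected phase with an arbitrary rival, and deduces stability. It then relates the resulting constants to the original ones.

\subsection{Assumptions and service reserve}

The network is \emph{strongly stable} if $\limsup_{T\to\infty}T^{-1}\sum_{t=0}^{T-1}\E\|\bm Q(t)\|_1<\infty$. Relations between random quantities below hold almost surely for every $t$, and all constants are finite and nonnegative.

\begin{assumption}[Network primitives]
\label{ass:primitives}
Let $\mathcal H_t$ be the pre-arrival sigma-field, which contains $\mathcal G_t$, the latent state, and $\bm s(t)$. Then $\E[\bm A(t)\mid\mathcal H_t]=\bm\lambda$ and $\E[\|\bm A(t)\|_2^2\mid\mathcal H_t]\leq\bar A_2$. The matrix $\bm R(t)$ is nonnegative with row sums at most one, $0<c_m(t)\leq c_m^{\max}$, and $\E\|\bm Q(0)\|_2^2<\infty$.
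\end{assumption}

\begin{assumption}[Scenario accuracy]
\label{ass:scenarios}
For each $n$,
\[
\E\big[d_n\big(\bm\xi_n(t),\bar{\bm\xi}_n^{\iota_n(\bm\xi_n(t))}\big)\mid\mathcal G_t\big]\leq\tau_n,
\qquad
W_n(\bm\pi_n(t),\widehat{\bm\pi}_n)\leq\varepsilon_n^{\mathrm{cov}}.
\]
The second inequality is not required when $\psi=\Set$.
\end{assumption}

\begin{assumption}[Affine sensitivity]
\label{ass:sensitivity}
For each $n$ and $\bm s_n\in\mathcal S_n$, the map $\bm\xi\mapsto H_n(\bm s_n,\bm\xi,t)$ is Lipschitz on $(\Xi_n,d_n)$ with constant
\[
\bar\Upsilon_n(t)=\beta_n+h_n\|\widehat{\bm Q}_{\mathcal L_n}(t)\|_1.
\]
Moreover, $\|\widehat{\bm Q}_{\mathcal L_n}(t)\|_1\leq b_{Q,n}+\eta_{Q,n}\|\bm Q_{\mathcal L_n}(t)\|_1$.
\end{assumption}

\begin{definition}[Service reserve]
\label{def:reserve}
The demand $\bm\lambda$ has \emph{reserve} $\epsilon_0$ if, for every $t$, there is a random phase $\widetilde{\bm s}(t)\in\mathcal S$, conditionally independent of the latent state given $\mathcal G_t$, such that
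\begin{equation}
\E\big[\bm Z(\widetilde{\bm s}(t),t)\mid\mathcal G_t,\bm Q(t)\big]\succeq\bm\lambda+\epsilon_0\bm1.
\label{eq:reserve}
\end{equation}
\end{definition}

These conditions follow from Assumptions~1--3 and Definition~2 of \citet{tan2026}. That paper additionally requires $\Xi_n$ to be compact, the Lipschitz bound to hold on $\Xi_n\cup\{\bm0\}$, the comparison policy to be stationary, $\bm\lambda$ to lie in the physical demand region, and $\varepsilon_n\geq\varepsilon_n^{\mathrm{cov}}$ for DR control. None of these additions is used here.

Let $\bar C_2=\sum_m(c_m^{\max})^2$, and let $K_R$ be a constant with $\|\bm I-\bm R^\top(t)\|_2\leq K_R$; the value $1+\sqrt{|\mathcal M|}$ always works. As in the original proof, set
\[
B_0=\bar A_2+(1+K_R^2)\bar C_2,
\qquad
\gamma_n=2(\beta_n+h_nb_{Q,n}),
\qquad
\ell_n=2h_n\eta_{Q,n}.
\]
For a nonnegative vector $\bm x=(x_n)_{n\in\mathcal N}$, define
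\[
B(\bm x)=\sum_{n\in\mathcal N}x_n\gamma_n,
\qquad
\delta(\bm x)=\max_{m\in\mathcal M}\sum_{n:\,m\in\mathcal L_n}x_n\ell_n.
\]

\subsection{Pairwise comparison of conditional pressures}

Write $\bar H_n(\bm s_n,t)=\E[H_n(\bm s_n,t)\mid\mathcal G_t]$. The controller enters the analysis through a single radius,
\begin{equation}
\rho_n^\psi=
\begin{cases}
\tau_n+\varepsilon_n^{\mathrm{cov}},&\psi=\Sto,\\
\tau_n+\varepsilon_n^{\mathrm{cov}}+\varepsilon_n,&\psi=\DR,\\
\tau_n+d_n^{\max},&\psi=\Set.
\end{cases}
\label{eq:radius}
\end{equation}
It bounds the cost of transporting the conditional law of the residual to any distribution in $\mathcal P_n^\psi$.

\begin{lemma}[Pairwise pressure comparison]
\label{lem:comparison}
Under Assumptions~\ref{ass:primitives}--\ref{ass:sensitivity}, the phase selected by~\eqref{eq:rule} satisfies
\[
\bar H_n(\bm u,t)-\bar H_n(\bm s_n(t),t)\leq2\rho_n^\psi\bar\Upsilon_n(t)
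\qquad\text{for every }\bm u\in\mathcal S_n.
\]
\end{lemma}

Under the distribution that is worst for $\bm u$, the selected phase has no more regret than $\bm u$. Both regrets contain the same benchmark, so the selected phase has at least as much pressure under that distribution. Passing to the true conditional law changes each of the two pressures by at most $\rho_n^\psi\bar\Upsilon_n(t)$. The distribution must be allowed to depend on the rival, since a minimax-regret action need not be optimal under any one distribution \citep{anderson2022}. The details are in Appendix~\ref{app:stability}.

\subsection{Strong stability}

\begin{theorem}[Strong stability]
\label{thm:main}
Let $\psi\in\{\Sto,\DR,\Set\}$, suppose Assumptions~\ref{ass:primitives}--\ref{ass:sensitivity} hold, and let the phases be selected by~\eqref{eq:rule}. If $\bm\lambda$ has reserve $\epsilon_0>\delta(\bm\rho^\psi)$, then the network is strongly stable and
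\begin{equation}
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E\|\bm Q(t)\|_1
\leq\frac{B_0+B(\bm\rho^\psi)}{\epsilon_0-\delta(\bm\rho^\psi)}.
\label{eq:main}
\end{equation}
\end{theorem}

The comparison policy supplies pressure at least $\epsilon_0\E\|\bm Q(t)\|_1$ in excess of the arrival term. By Lemma~\ref{lem:comparison}, the controller gives up at most $B(\bm\rho^\psi)+\delta(\bm\rho^\psi)\E\|\bm Q(t)\|_1$ of that excess. The remainder makes the quadratic drift negative for large queues. Appendix~\ref{app:stability} carries out this calculation.

\subsection{Comparison with the original bound}

The theorem of \citet{tan2026} is stated with the constants $B_\xi^\psi=B(\bm a^\psi)$ and $\delta^\psi=\delta(\bm a^\psi)$, where
\[
a_n^{\Sto}=2(\varepsilon_n^{\mathrm{cov}}+\tau_n),
\qquad
a_n^{\DR}=\varepsilon_n+\varepsilon_n^{\mathrm{cov}}+2\tau_n,
\qquad
a_n^{\Set}=d_n^{\max}+2\tau_n.
\]
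Every demand in its provable stability region has a reserve $\epsilon_0>\delta^\psi$.

\begin{corollary}[Theorem~1 of \citealp{tan2026}]
\label{cor:original}
Suppose Assumptions~\ref{ass:primitives}--\ref{ass:sensitivity} hold and $\bm\lambda$ has reserve $\epsilon_0>\delta^\psi$. Then Regret MP of type $\psi$ is strongly stable and
\[
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E\|\bm Q(t)\|_1
\leq\frac{B_0+B_\xi^\psi}{\epsilon_0-\delta^\psi}.
\]
\end{corollary}

Indeed, $a_n^{\Sto}=2\rho_n^{\Sto}$, while $a_n^\psi=\rho_n^\psi+\tau_n$ for $\psi\in\{\DR,\Set\}$. The functions $B$ and $\delta$ are nondecreasing in each coordinate, so Theorem~\ref{thm:main} implies the corollary. For Stochastic Regret MP, both the required reserve and the term $B_\xi^{\Sto}$ are halved.

\begin{remark}[Role of regret]
Proposition~6 of \citet{tan2026} bounds the local pressure loss through the Lipschitz modulus of regret, which can be smaller than $2\bar\Upsilon_n(t)$. That intermediate bound is not reproved here. It is not needed, because the constants in their theorem are obtained after replacing the modulus by this upper bound.
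\end{remark}

The shorter argument leaves no constant factor to be gained in the reserve threshold.

\begin{proposition}[Sharpness of the threshold]
\label{prop:sharp}
For every $\theta\in(0,1)$, there is a one-intersection network with deterministic arrivals and deterministic time-varying routing that satisfies Assumptions~\ref{ass:primitives}--\ref{ass:sensitivity} and has the following properties for each $\psi$. The demand has reserve $\epsilon_0>\theta\,\delta(\bm\rho^\psi)>0$, and the rule~\eqref{eq:rule}, with ties broken by index, gives $\|\bm Q(t)\|_1=t$ for all $t$.
\end{proposition}

In the example, the controller serves a longest queue, but the true routing returns every discharged vehicle to the network. The construction tests the limits of the assumptions and is not intended as a realistic road layout. It uses one scenario, so it does not show that each summand in~\eqref{eq:radius} is separately necessary. Appendix~\ref{app:sharpness} gives the construction.

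\section{Conclusion}
\label{sec:conclusion}

Under the assumptions of \citet{tan2026}, the stability of Regret MP follows from one elementary property: no rival phase has higher mean pressure under all the distributions that the controller considers. Using this property before estimating errors removes the regret approximations from the proof and gives constants that are never larger. It also shows that this guarantee is shared by absolute-pressure robustification.

The conditional reserve~\eqref{eq:reserve} remains a stronger requirement than long-run feasibility of the demand, and no throughput optimality is claimed. Natural next questions are whether a reserve averaged over several intervals suffices and whether fixed routing permits a lower threshold.

\appendix

\section{Proofs for Network Stability}
\label{app:stability}

By~\eqref{eq:dynamics} and Assumption~\ref{ass:primitives}, each queue increment is square integrable, so $\E\|\bm Q(t)\|_2^2<\infty$ for every $t$. The true pressures and $\bar\Upsilon_n(t)$ are bounded by affine functions of $\|\bm Q(t)\|_1$. All expectations below are therefore finite.

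\begin{proof}[Proof of Lemma~\ref{lem:comparison}]
Fix $n$, $t$, and $\psi$, and drop them from the notation. For $\bm p\in\Delta_K$, write $H_{\bm p}(\bm v)=\sum_kp_kH_k(\bm v)$ and $M_{\bm p}=\sum_kp_kM_k$. We first check that
\begin{equation}
|\bar H(\bm v)-H_{\bm p}(\bm v)|\leq\rho\bar\Upsilon
\qquad\text{for every phase $\bm v$ and every $\bm p\in\mathcal P$.}
\label{eq:transport}
\end{equation}
Replacing the residual by its nearest scenario and conditioning on $\mathcal G_t$ gives $|\bar H(\bm v)-H_{\bm\pi}(\bm v)|\leq\tau\bar\Upsilon$. An optimal coupling $\bm\varphi$ of any $\bm p,\bm q\in\Delta_K$ gives
\[
|H_{\bm p}(\bm v)-H_{\bm q}(\bm v)|
=\Big|\sum_{i,j}\varphi_{ij}\big[H_i(\bm v)-H_j(\bm v)\big]\Big|
\leq W(\bm p,\bm q)\bar\Upsilon.
\]
Now pass from $\bm\pi$ to $\bm p$, through $\widehat{\bm\pi}$ for $\Sto$ and $\DR$, and directly with $W\leq d^{\max}$ for $\Set$. The distances add up to at most $\rho-\tau$, which proves~\eqref{eq:transport}.

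Let $\bm s$ be the selected phase, and let $\bm p\in\mathcal P$ attain the maximum that defines $G(\bm u)$. Then
\[
M_{\bm p}-H_{\bm p}(\bm s)\leq G(\bm s)\leq G(\bm u)=M_{\bm p}-H_{\bm p}(\bm u),
\]
so $H_{\bm p}(\bm u)\leq H_{\bm p}(\bm s)$. Applying~\eqref{eq:transport} to $\bm u$ and to $\bm s$ finishes the proof. Since~\eqref{eq:transport} holds for all $\bm p$ outside a single null set, no measurable choice of $\bm p$ is needed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V(t)=\frac12\|\bm Q(t)\|_2^2$, and omit the argument $t$ elsewhere. The unused service $c_ms_m-D_m$ lies in $[0,c_m^{\max}]$ and vanishes unless $Q_m<c_m^{\max}$. Since $\bm R$ and $\bm Q$ are nonnegative,
\[
H(\bm s)-\bm Q^\top(\bm I-\bm R^\top)\bm D\leq\bm Q^\top(\bm C\bm s-\bm D)\leq\bar C_2.
\]
Also, $\frac12\|\bm A-(\bm I-\bm R^\top)\bm D\|_2^2\leq\|\bm A\|_2^2+K_R^2\bar C_2$. Squaring~\eqref{eq:dynamics} and taking expectations thus gives the standard drift bound
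\begin{equation}
\E V(t+1)-\E V(t)\leq B_0+\E[\bm Q^\top\bm\lambda]-\E H(\bm s).
\label{eq:drift}
\end{equation}

Multiplying~\eqref{eq:reserve} by $\bm Q^\top$ and taking expectations gives
\begin{equation}
\E[\bm Q^\top\bm\lambda]+\epsilon_0\E\|\bm Q\|_1\leq\E H(\widetilde{\bm s}).
\label{eq:margin}
\end{equation}
The selected phase is $\mathcal G_t$-measurable, so $\E[H_n(\bm s_n)\mid\mathcal G_t]=\bar H_n(\bm s_n)$. By conditional independence, $\E[H_n(\widetilde{\bm s}_n)\mid\mathcal G_t]$ is a convex combination of the values $\bar H_n(\bm u)$, $\bm u\in\mathcal S_n$. Lemma~\ref{lem:comparison} and the bound $2\bar\Upsilon_n\leq\gamma_n+\ell_n\|\bm Q_{\mathcal L_n}\|_1$ from Assumption~\ref{ass:sensitivity} therefore yield
\begin{equation}
\E H(\widetilde{\bm s})-\E H(\bm s)
\leq\E\sum_n2\rho_n^\psi\bar\Upsilon_n
\leq B(\bm\rho^\psi)+\delta(\bm\rho^\psi)\E\|\bm Q\|_1.
\label{eq:loss}
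\end{equation}
Adding~\eqref{eq:drift}, \eqref{eq:margin}, and~\eqref{eq:loss} leaves
\[
\big[\epsilon_0-\delta(\bm\rho^\psi)\big]\E\|\bm Q(t)\|_1
\leq B_0+B(\bm\rho^\psi)+\E V(t)-\E V(t+1).
\]
Average over $t=0,\ldots,T-1$, use $V(T)\geq0$, and let $T\to\infty$ to obtain~\eqref{eq:main}. The value of $B_0$ enters only through~\eqref{eq:drift}, so any other valid drift constant may be used in its place.
\end{proof}

\section{Construction for the Sharpness Result}
\label{app:sharpness}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take one intersection with $N\geq3$ movements, and let phase $\bm e_a$ serve movement $a$ alone. Every movement has service $c=2N-1$. Let $\bm Q(0)=\bm0$ and $\bm A(t)=\bm\lambda=\bm1/N$. Queues and service are observed exactly, and the routing estimate is $\widehat{\bm R}=(\bm1\bm1^\top-\bm I)/c$.

Let $\bm R^j$ be the matrix whose only nonzero row is row $j$, with $1/c$ on the diagonal and $2/c$ elsewhere. This row sums to one. Put $\bm\xi^j=\widehat{\bm R}-\bm R^j$ and $\Xi=\{\bm0,\bm\xi^1,\ldots,\bm\xi^N\}$, where a residual $\bm\xi$ reconstructs the routing matrix $\widehat{\bm R}-\bm\xi$. Retain the single scenario $\bm0$, with $\varepsilon=\varepsilon^{\mathrm{cov}}=d^{\max}=0$. The scenario pressure of phase $\bm e_a$ is $2NQ_a-\|\bm Q\|_1$. Every rule~\eqref{eq:rule} therefore serves the longest queue of smallest index, which we call $j(t)$.

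Define the true routing recursively by $\bm R(t)=\bm R^{j(t)}$. This is a deterministic sequence, and Assumption~\ref{ass:primitives} holds. No discharged vehicle leaves the network and one unit arrives in each interval, so $\|\bm Q(t)\|_1=t$.

Use the weighted $L_1$ metric
\[
d(\bm\xi,\bm\zeta)=c\sum_a|\xi_{aa}-\zeta_{aa}|+\frac{c}{N^3}\sum_{a\neq b}|\xi_{ab}-\zeta_{ab}|,
\]
which has the form used by \citet{tan2026}. The off-diagonal entries of $c\bm\xi^j$ are $\pm1$, and its only nonzero diagonal entry is $-1$ in position $j$. Hence, for every $a$ and all $i\neq j$,
\[
1\leq d(\bm\xi^j,\bm0)\leq1+\frac1N,
\qquad
d(\bm\xi^i,\bm\xi^j)\geq2,
\qquad
|H(\bm e_a,\bm\xi^j,t)-H(\bm e_a,\bm0,t)|\leq\|\bm Q(t)\|_1.
\]
It follows that Assumption~\ref{ass:scenarios} holds with $\tau=1+1/N$, and Assumption~\ref{ass:sensitivity} holds with $\beta=b_Q=0$ and $h=\eta_Q=1$. Thus $\delta(\bm\rho^\psi)=2(1+1/N)$ for each $\psi$.

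Finally, let $\widetilde{\bm s}(t)$ be uniform on the $N$ phases and independent of everything else. Its conditional mean net service is
\[
\frac cN\big[\bm1-\bm R^\top(t)\bm1\big]\succeq\frac{c-2}{N}\bm1=\bm\lambda+\Big(2-\frac4N\Big)\bm1.
\]
The demand therefore has reserve $\epsilon_0=2-4/N$. The ratio $\epsilon_0/\delta(\bm\rho^\psi)=(N-2)/(N+1)$ exceeds $\theta$ once $N$ is large enough.
\end{proof}

\end{document}
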